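# A complexity dichotomy for stochastic knapsack problems with simple penalties and location-scale weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the knapsack problem with independent random weights and random capacity, where the expected excess weight is charged at a fixed unit price. Dynamic programming handles constant weights and Gaussian weights in pseudo-polynomial time, and we ask which other distributions share this property. Fix a computable distribution that is bounded below with finite mean, or that has a finite exponential moment. Let the weights be shifted and scaled copies of it, and let the capacity be given by scenarios. Assuming the Exponential Time Hypothesis, we prove that the problem can be solved to a given additive tolerance in pseudo-polynomial time if and only if the distribution is Gaussian or constant. In the other cases there is no fully polynomial approximation scheme either. For computable bounded distributions with a density and computable gamma distributions, which include the uniform and the exponential, we show under the same hypothesis that the optimal running time is $N^{\Theta(\log N)}$, where $N$ is the unary size of the instance.

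**Keywords** Stochastic programming · Knapsack problem · Simple recourse · Pseudo-polynomial algorithm · Exponential Time Hypothesis · Gaussian distribution.

## 1 Introduction

Decomposition methods for capacitated binary problems call a knapsack routine many times. They are practical because the knapsack problem, although $\mathcal{NP}$-hard, is solved in time polynomial in the magnitude of its data. When weights and capacity are uncertain, a common model allows the capacity to be exceeded and charges for the expected excess. It is then important to know whether the subproblem keeps its pseudo-polynomial algorithm.

Fortz, Labbé, Louveaux and Poss [8] observe that this stochastic problem contains the deterministic one, and they give pseudo-polynomial algorithms for three special cases. Two of these allow a general random capacity. In all three, the weights are constant or Gaussian. One would like similar algorithms for uniform, exponential, lognormal or two-point weights, all the more so because Gaussian weights can be negative.

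We prove that no such algorithms exist unless the Exponential Time Hypothesis (ETH) fails. Let the weights be shifted and scaled copies of a fixed random variable $\xi$, let the capacity be random, and allow an additive tolerance in the objective. Suppose that $\xi$ is computable, and that it is bounded below with finite mean or has a finite exponential moment. Under ETH, we obtain the following results:

- The problem has a pseudo-polynomial algorithm if and only if $\xi$ is Gaussian or constant.
- If $\xi$ is centered, bounded below and not constant, the lower bound holds even when every profit equals the expected weight of its item.
- If $\xi$ is bounded with a density, or is gamma distributed, time $N^{\Theta(\log N)}$ is necessary and sufficient for instances of unary size $N$.

The tail condition holds for every non-negative $\xi$ for which the objective is finite. The lower bound cannot hide a hard problem in the shapes of the distributions, since all weights have the same prescribed shape. It rests instead on one analytic fact: outside the Gaussian and constant cases, the logarithms of the Laplace transforms of the multiples of $\xi$ span a space of infinite dimension. This allows a single capacity constraint to impose many independent equations on the chosen items.

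Section 2 defines the problem and reviews related work. Section 3 proves the dichotomy. Section 4 gives the matching quasi-polynomial bounds, and Section 5 lists the questions that remain.

## 2 The model

### 2.1 The knapsack problem

Item $i\in\{1,\dots,n\}$ has a profit $p_i$ and a random weight $a_i$. The capacity is $a_0$, the variables $a_0,\dots,a_n$ are independent, and each unit of excess costs $K$. With $a(S)=\sum_{i\in S}a_i$ and $x^+=\max(0,x)$, the problem is

$$\text{(SKP)}\qquad \max_{S\subseteq\{1,\dots,n\}}\; Z(S)=\sum_{i\in S}p_i-K\,\mathbb E\big[(a(S)-a_0)^+\big].$$

The model goes back to Cohn and Barnhart [3]. Exact methods concentrate on Gaussian weights [8, 17]. Other distributions have been treated by sampling [13], by heuristic search [2] and by normal approximation [19]; the last reference contains a recent survey. For expected-utility and chance-constrained versions, approximation schemes are given by Li and Deshpande [14], Li and Yuan [15] and De [6]. For general distributions, their running times are not polynomial in the inverse of the accuracy.

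The hardness results closest to ours are of two kinds. Eppstein and Lueker [7] and Goldberg and Rudolf [10] encode one subset sum equation in a stochastic selection problem, by taking logarithms of a product and using strict convexity. We use a continuous version of this device. Gandikota, Ghazi and Grigorescu [9] prove that it is $\mathcal{NP}$-hard to find a subset with several prescribed power sums, and our intermediate problem is a relative of theirs. These reductions use exponentially large numbers, so they do not exclude pseudo-polynomial algorithms. We know of no earlier classification of (SKP) by the distribution of the weights.

### 2.2 Location-scale weights

Fix a real random variable $\xi$. Problem SKP($\xi$) is (SKP) with

$$a_i=\mu_i+\sigma_i\xi_i,\qquad i=1,\dots,n,$$

where the $\xi_i$ are independent copies of $\xi$. The input consists of positive integers $p_i$, non-negative integers $\mu_i$ and $\sigma_i$, a positive fraction $K$, and a list of equally likely non-negative integer scenarios for $a_0$. The *unary size* $N$ is the sum of $n$, the number of scenarios and all these integers, including the numerator and denominator of $K$.

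Objective values are in general irrational. We therefore say that an algorithm *solves* SKP($\xi$) if it returns a set $S$ with $Z(S)\ge\max Z-1$. Tolerance $1/k$ is obtained by multiplying the profits and $K$ by $k$. The algorithm is *pseudo-polynomial* if it runs in time $N^{O(1)}$. Our lower bounds apply a fortiori to exact algorithms.

We call $\xi$ *admissible* if at least one of the following holds:

- **(A)** $\xi$ is bounded below and $\mathbb E\xi<\infty$.
- **(B)** $\mathbb E e^{t|\xi|}<\infty$ for some $t>0$.

We call $\xi$ *computable* if, given an integer $k$, one can produce in time $k^{O(1)}$ a finitely supported rational distribution of a variable $\xi'$ that can be coupled with $\xi$ so that $\mathbb E|\xi-\xi'|\le 1/k$. The usual distributions with rational parameters are computable.

We use ETH in the following equivalent form [12, 20]. Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. There is $c>0$ such that no algorithm decides satisfiability of sparse formulas with $\nu$ variables in time $O(2^{c\nu})$.

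Implied constants may depend on $\xi$, and on nothing else.

## 3 Pseudo-polynomial cases

**Theorem 1** *Assume ETH, and let $\xi$ be admissible and computable. Then SKP($\xi$) has a pseudo-polynomial algorithm if and only if $\xi$ is Gaussian or constant. In the other cases it has no fully polynomial approximation scheme, and both negative statements remain true*

1. *when all $\mu_i=0$, provided that $\xi\ge0$;*
2. *when $a_i\ge0$ and $p_i=\mathbb E a_i$ for all $i$, provided that $\xi$ is bounded below and $\mathbb E\xi=0$.*

The second restriction is the first of the two conditions that define the stochastic subset sum problem in [8]. We do not impose the other one, which ties variances to means.

After the easy direction, the proof has three steps. We encode a formula as a system of moment equations. We then show that the Laplace transform of $\xi$ detects every moment. Finally, we turn the equations into a penalty.

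### 3.1 Gaussian and constant weights

**Lemma 1** *If $\xi$ is computable and satisfies (B), then $Z(S)$ can be evaluated within $1/4$ in time $N^{O(1)}$.*

*Proof* Round $\xi'$ to a multiple of $1/k$ and truncate it to $[-k,k]$. The result is at expected distance $O(1/k)$ from $\xi$, so substituting it for $\xi$ changes $Z(S)$ by $O(N^2/k)$. Take $k$ to be a large multiple of $N^2$, and compute the distribution of the total weight by convolution. □

The next statement is the standard dynamic program on means and variances.

**Proposition 1** *If $\xi$ is computable, and Gaussian or constant, then SKP($\xi$) has a pseudo-polynomial algorithm.*

*Proof* The distribution of $a(S)$ is determined by $\sum_{i\in S}(\mu_i,\sigma_i,\sigma_i^2)$, which takes $N^{O(1)}$ values. Dynamic programming finds a most profitable set for each value. Evaluate these sets by Lemma 1 and return the best. □

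### 3.2 Balanced selections

Let $m$ be a sufficiently large multiple of 4, let $s=12m$, and let $Q$ be the set of primes in $(2m,3m]$. The indices $w=0,\dots,s-1$ are called *positions*. A vector $f\in\mathbb Z^s$ is *$k$-balanced* if

$$\sum_w f_w w^j=0\qquad\text{for }0\le j<k.$$

Equivalently, $\sum_w f_w\binom wj=0$ for $0\le j<k$, or again $(X-1)^k$ divides $\sum_w f_wX^w$. Given lists $V_0,\dots,V_{s-1}$ of integers, a *selection* is a vector $v$ with $v_w\in V_w$ for every $w$.

**Proposition 2** *From a sparse formula with $\nu$ variables, one can compute an integer $U=2^{O(m+\nu/m)}$ and lists $V_w\subseteq[-U,U]$, in time $(\nu U)^{O(1)}+m^{O(m)}$, such that:*

1. *if the formula is satisfiable, some selection is $4m$-balanced;*
2. *if some selection is $3m$-balanced, the formula is satisfiable.*

The gap between $3m$ and $4m$ will absorb the remainder of a Taylor expansion in Section 3.4. The proof needs two lemmas. The first uses a divisibility argument familiar from the study of polynomials with a zero of high order at 1, see [1].

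**Lemma 2** *Let $f$ be $3m$-balanced.*

1. *For $q\in Q$, the sum of the $f_w$ over any residue class modulo $q$ is divisible by $q$.*
2. *If $f_w\ge-1$ for all $w$, then $f=0$.*

*Proof* Let $F=\sum f_wX^w$. Modulo $q$, the polynomial $X^q-1\equiv(X-1)^q$ divides $F$. This is the first claim.

For the second, a residue class contains at most six positions. Its sum is thus a multiple of $q$ that is at least $-6$, so it is non-negative. The class sums add up to $F(1)=0$, hence they all vanish. Therefore $F$ vanishes at all $q$-th roots of unity, for every $q\in Q$. For large $m$ these are more than $s$ points, so $F=0$. □

**Lemma 3** *One can write every odd $d\in[7m,8m]$ as $d=q_1(d)+q_2(d)+q_3(d)$ with $q_k(d)\in Q$, so that each prime is used $O(\log m)$ times in total. Such a choice can be found in time $m^{O(m)}$.*

*Proof* We use Vinogradov's theorem in a localized form: there is $c>0$ such that, for large $m$, every odd $d\in[7m,8m]$ is the sum of at least $cm^2/\log^3m$ ordered triples from $Q$. This is [11, Corollary 1.7 and (1.8)] for the forms $x$, $y$ and $d-x-y$. The convex region where all three lie in $(2m,3m]$ has area at least $m^2/2$, and the singular series is bounded below for odd $d$.

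Choose a uniformly random triple for each $d$, independently. For fixed $q$ and $k$, at most $|Q|^2$ triples have $q$ as their $k$-th entry. The expected number of $d$ with $q_k(d)=q$ is therefore at most $|Q|^2\log^3m/(cm^2)=O(\log m)$. By the Chernoff bound and a union bound, all $3|Q|$ counts are $O(\log m)$ with positive probability. Exhaustive search finds a choice that minimizes the largest count. □

*Proof of Proposition 2* **Placing the formula.** We first spread the formula evenly, in the spirit of the grouping technique of [4]. Let $g=m/4$. The $g$ even positions in $[0,m/2)$ are *homes*, and the $g$ odd positions in $(15m/2,8m)$ are *sites*. Assign the variables to homes, at most $\lceil\nu/g\rceil$ to each, and put

$$\lambda=\big\lceil 10\lceil\nu/g\rceil/g\big\rceil=O(1+\nu/m^2).$$

Assign the clauses to sites one at a time. A site is *full* for a home if its clauses already contain at least $\lambda$ occurrences of variables from that home. At most $0.3g$ sites are full for a given home. So each clause can be put at a site that is full for none of the homes of its variables. In the end, at most $\lambda+2$ occurrences link any given home to any given site.

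**Wires.** Consider an occurrence of a variable $x$ with home $w$ in a clause at site $w+d$. Then $d$ is odd and lies in $[7m,8m]$. Write $q_k=q_k(d)$, and create three *wires* carrying $x$, whose starts and primes are

$$(w,\,q_1),\qquad(w+q_1,\,q_2),\qquad(w+q_1+q_2,\,q_3).$$

Denote the variable, start and prime of a wire $e$ by $x_e$, $w_e$ and $q_e$. The wire *touches* the positions $w_e$, $w_e+q_e$ and $w_e+2q_e$, which are all smaller than $11m$. Let $c_e(w)$ equal $1,-2,1$ at these three positions, and 0 elsewhere.

Fix a prime $q$ and a residue class modulo $q$. Only $O(\lambda\log m)$ wires have this prime and start in this class. Indeed, there are $O(\log m)$ pairs $(d,k)$ with $q_k(d)=q$. For each of them the class determines the home, since homes are smaller than $q$, and hence the site.

For some $T=O(\lambda)$, we can thus give each wire a *level* $0\le t_e<T$ and a *rank* $0\le k_e<\lfloor\log_3m\rfloor$, so that wires with the same prime, class and level have different ranks.

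**Lists.** A *local assignment* $\alpha_w$ gives values in $\{0,1\}$ to the variables of the wires touching $w$, and satisfies the clauses placed at $w$, if any. Put $\beta=2^{22m}$ and $U=\beta^T$. The list $V_w$ consists of the integers $\sum_{t<T}v_{w,t}\beta^t$, with integer digits $|v_{w,t}|\le2^{10m}$, for which some local assignment $\alpha_w$ satisfies

$$v_{w,t}\equiv\sum_{e:\ q_e=q,\ t_e=t}c_e(w)\,3^{k_e}\,\alpha_w(x_e)\pmod q\qquad\text{for all }q\in Q,\ t<T. \tag{1}$$

At most $|Q|\,T\log_3m=O(mT)$ wires touch a position, so the lists can be enumerated in the stated time.

**First claim.** Let $\alpha$ satisfy the formula, and use its restrictions as local assignments. The right-hand side of (1) is the coefficient of $X^w$ in

$$F_{t,q}=\sum_{e:\ q_e=q,\ t_e=t}3^{k_e}\alpha(x_e)\,X^{w_e}(X^q-1)^2 .$$

Modulo $q$ we have $(X^q-1)^2\equiv(X-1)^{2q}$, and $2q>4m$. Hence $F_{t,q}\equiv(X-1)^{4m}G_{t,q}$ for some $G_{t,q}$ of degree less than $8m$.

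By the Chinese remainder theorem, some polynomial $G_t$ of degree less than $8m$ is congruent to $G_{t,q}$ for every $q\in Q$ and has non-negative coefficients below $\prod_{q\in Q}q\le4^{3m}$. Let $v_{w,t}$ be the coefficient of $X^w$ in $(X-1)^{4m}G_t$. These digits satisfy (1) and have absolute value at most $2^{10m}$. They form a $4m$-balanced vector at every level, so the resulting selection is $4m$-balanced.

**Second claim.** Let $v$ be a $3m$-balanced selection, with digits $v_{w,t}$ and local assignments $\alpha_w$. For $j<3m$,

$$\sum_t\beta^t\sum_w v_{w,t}\binom wj=0 .$$

Each inner sum is an integer of absolute value less than $2^{10m}2^s=\beta$. The lowest non-zero one would be divisible by $\beta$, so they all vanish. Every level is therefore $3m$-balanced.

Add (1) over a residue class modulo $q$ and apply Lemma 2. This gives

$$\sum_e3^{k_e}\Delta_e\equiv0\pmod q,\qquad \Delta_e=\alpha_{w_e}(x_e)-2\alpha_{w_e+q}(x_e)+\alpha_{w_e+2q}(x_e),$$

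where $e$ ranges over the wires with this prime, class and level. Their ranks are distinct and $|\Delta_e|\le2$. The sum thus has absolute value less than $m<q$, so it is zero. A non-zero $\Delta_e$ of lowest rank would be divisible by 3, hence all $\Delta_e$ vanish.

It follows that the three positions touched by a wire give the same value to its variable. Along the three wires of an occurrence, the value at the site therefore equals the value at the home. So the values at the homes satisfy every clause. □

### 3.3 Laplace transforms

For the rest of Section 3, $\xi$ is neither Gaussian nor constant. It is enough to consider three settings:

- **(I)** $\xi$ satisfies (A) and $\xi\ge0$.
- **(II)** $\xi$ satisfies (B) and $\mathbb E\xi>0$.
- **(III)** $\xi$ satisfies (A) and $\mathbb E\xi=0$.

Indeed, $\xi+c$ is in setting (I) or (II) for a large integer $c$, and an instance of SKP($\xi+c$) is an instance of SKP($\xi$) of size $O(N)$. Setting (III) serves only for part 2 of Theorem 1.

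Let $L(t)=\mathbb Ee^{-t\xi}$ and $H(\tau)=\ln L(e^\tau)$. The function $H$ is real-analytic on $\mathbb R$ in settings (I) and (III), and on a left half-line in setting (II). In settings (I) and (III), put $J=[0,1]$. In setting (II), let $J$ be a unit interval with integer endpoints, far enough to the left that

$$L(t)\le1\qquad\text{for }0\le t\le2e^{1+\max J}. \tag{2}$$

This is possible because $L(0)=1$ and $L'(0)<0$. Fix a rational $r\in(0,1]$ such that $H$ is holomorphic near every complex number within distance $r$ of $J$. We write $\|\cdot\|$ for the norm of $L^2(J)$, and define

$$\gamma_k=\inf\Big\{\Big\|\,ce^\tau+\sum_{j=0}^kc_j\frac{H^{(j)}(\tau)}{j!}\Big\|\ :\ c,c_0,\dots,c_k\in\mathbb R,\ \max_j|c_j|=1\Big\}. \tag{3}$$

The next lemma is where the Gaussian distribution is singled out.

**Lemma 4** *We have $\gamma_k>0$ for every $k$.*

*Proof* Suppose that $\gamma_k=0$. By compactness, one of the functions in (3) vanishes on $J$. Applying $d/d\tau-1$ gives $\Pi(d/d\tau)H=0$ for a non-zero polynomial $\Pi$ with $\Pi(1)=0$. By analyticity, this holds on the whole line or half-line above.

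Suppose first that $\xi$ satisfies (A). Adding a constant to $\xi$ adds a multiple of $e^\tau$ to $H$ and preserves the equation, so we may assume $\xi\ge0$. The function $-\ln L$ is concave and vanishes at 0. Hence $\psi(\tau)=-e^{-\tau}H(\tau)$ is non-increasing, with values in $[0,\mathbb E\xi]$. Its derivative is therefore integrable on $\mathbb R$, and it satisfies $\Pi(1+d/d\tau)\psi'=0$. The Fourier transform of $\psi'$ is continuous and its product with a non-zero polynomial vanishes, so $\psi'=0$. Then $\ln L$ is linear and $\xi$ is constant, a contradiction.

Suppose now that $\xi$ satisfies (B). Near 0 we have $\ln L(t)=\sum_jd_jt^j$, so $H(\tau)=\sum_jd_je^{j\tau}$ for very negative $\tau$. The equation gives $\Pi(j)d_j=0$ for all $j$. Hence $\ln L$ is a polynomial near 0. The characteristic function of $\xi$ is analytic in a strip around the real axis, so it is the exponential of a polynomial. By the theorem of Marcinkiewicz [16], such a polynomial has degree at most two. Thus $\xi$ is Gaussian or constant, again a contradiction. □

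### 3.4 The hard instances

Take lists $V_w\subseteq[-U,U]$, and let $\gamma\le1$ be a power of $1/2$ with $\gamma\le r^{4m}\gamma_{4m}$. A quantity is *moderate* if it is at most $(2^mU/\gamma)^{O(1)}$. Recall that the exponent depends on $\xi$ only.

**Proposition 3** *Let $\xi$ be computable. Given the lists and $\gamma$, one can build in moderate time an instance of SKP($\xi$) of moderate unary size with the following properties. It has one item for each pair $(w,v)$ with $v\in V_w$, and one extra item in setting (II). If some selection is $4m$-balanced, then the pairs in any set $S$ with $Z(S)\ge\max Z-1$ form a $3m$-balanced selection. In setting (I), all $\mu_i$ are zero. In setting (III), $a_i\ge0$ and $p_i=\mathbb Ea_i$ for all $i$.*

We first build an instance with real data, and round it at the end.

#### 3.4.1 Weights

Let $C\ge1$ be a constant, specified below. Define $P$, $\Gamma$, $\rho$, $\eta$, $\theta$ and $\delta$ by

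$$P=4sU,\qquad\Gamma=5CPe^{Cs},\qquad\rho^m=\frac{\gamma e^{-2s}}{(\Gamma+2)\,CsP},$$

$$\eta=CsP\rho^{4m},\qquad\theta=\frac{\eta}{CPU^2},\qquad\delta=4e^{Cs}\theta^2\eta^2 .$$

These positive numbers and their inverses are moderate. They satisfy $\rho\le1/4$, $\eta\le1/2$, $\theta U\le1$, $\delta\le1$ and

$$\gamma e^{-2s}\rho^{3m}=(\Gamma+2)\eta. \tag{4}$$

There are at most $P-s$ pairs $(w,v)$. For $\tau\in J$, put

$$Y(\tau)=\sum_wH(\tau+r\rho w/s).$$

The weights will have the form $\mu(z)+e^z\xi$ with $|z|\le r$. In settings (I) and (II) we take $\mu(z)=0$. In setting (III) we take

$$\mu(z)=\kappa\,\frac{\int_Je^{Y(\tau)}H(\tau+z)\,d\tau}{\int_Je^{Y(\tau)}\,d\tau}. \tag{5}$$

Here $H>0$ on $\mathbb R$, by Jensen's inequality. We can therefore fix an integer $\kappa$, depending only on $\xi$, such that $\mu(z)+e^z\xi\ge0$ for all real $z$ with $|z|\le r$.

The logarithm of the Laplace transform of such a weight at $t=e^\tau$ is

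$$h(\tau,z)=H(\tau+z)-\mu(z)e^\tau .$$

In all three settings, $h(\tau,z)\le0$ for $\tau\in J$ and real $z$ with $|z|\le r$. Let $C$ be an integer that bounds $|H(\tau+z)|$ and $|h(\tau,z)|$ for $\tau\in J$ and complex $z$ with $|z|\le r$. Since (5) is $\kappa$ times an average of values of $H$, the constant $C$ can be fixed without knowing $Y$. The definitions are thus not circular.

Item $i=(w,v)$ receives the weight

$$a_i=\mu(z_i)+e^{z_i}\xi_i,\qquad z_i=r\rho u_i,\qquad u_i=w/s+\theta v\in[-2,2].$$

Write $g(\tau,u)=h(\tau,r\rho u)$. For a set $S$ of pairs, define

$$y_S(\tau)=\sum_{i\in S}g(\tau,u_i)-\sum_wg(\tau,w/s),\qquad D(S)=\int_Je^{Y}\big(e^{y_S}-1-y_S\big)\,d\tau .$$

**Lemma 5** *If $S$ is a $4m$-balanced selection, then $D(S)\le\delta$. If $S$ is not a $3m$-balanced selection, then $D(S)\ge2\delta$.*

*Proof* By Cauchy's estimates, $g(\tau,u)=\sum_jg_j(\tau)\rho^ju^j$ with $|g_j|\le C$. Since $\rho\le1/4$, both $|\partial_ug|$ and $|\partial_u^2g|$ are at most $C$ for $|u|\le2$. Each $g_j$ equals $r^jH^{(j)}/j!$ plus a real multiple of $e^\tau$. So (3) gives, for all real $c_j$,

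$$\Big\|\sum_{j\le4m}c_jg_j\Big\|\ge\gamma\max_j|c_j|. \tag{6}$$

Let $f\in\mathbb Z^s$ satisfy $\sum|f_w|\le P$, and put $M_j=\sum_wf_w(w/s)^j$, so that $|M_j|\le P$. Consider

$$A_f=\sum_wf_w\,g(\tau,w/s)=\sum_{j\ge0}\rho^jM_j\,g_j,$$

$$B_f=\sum_wf_w\,\partial_ug(\tau,w/s)=\sum_{j\ge0}(j+1)\rho^{j+1}M_j\,g_{j+1}.$$

In each series, the terms with $j\ge4m$ contribute at most $CsP\rho^{4m}=\eta$ in absolute value. In particular,

$$|B_f|\le\eta\qquad\text{if $f$ is $4m$-balanced.} \tag{7}$$

Suppose that $f$ is not $3m$-balanced. Then $\sum_wf_w\binom wk$ is a non-zero integer for some $k<3m$. As a polynomial in $u=w/s$, we have $\binom wk=\frac{s^k}{k!}\prod_{l<k}(u-l/s)$. The absolute values of its coefficients add up to at most $(2s)^k/k!\le e^{2s}$. Hence $|M_j|\ge e^{-2s}$ for some $j<3m$. By (6) and (4),

$$\min(\|A_f\|,\|B_f\|)\ge\gamma\rho^{3m}e^{-2s}-\eta=(\Gamma+1)\eta\qquad\text{if $f$ is not $3m$-balanced.} \tag{8}$$

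Now let $f_w+1$ be the number of pairs of $S$ at position $w$. If $S$ is not a selection, then $f\ne0$, and Lemma 2 shows that $f$ is not $3m$-balanced. Since $|y_S-A_f|\le PC\theta U\le\eta$, we obtain $\|y_S\|\ge\Gamma\eta\ge\Gamma\theta\eta$.

If $S$ is a selection $v$, Taylor's formula gives

$$|y_S-\theta B_v|\le sC\theta^2U^2\le\theta\eta .$$

When $v$ is not $3m$-balanced, (8) again yields $\|y_S\|\ge\Gamma\theta\eta$. When $v$ is $4m$-balanced, (7) yields $|y_S|\le2\theta\eta\le1$.

Finally, $|Y|\le Cs$ and $|y_S|\le CP$ for every $S$. The function $e^y-1-y$ is at most $y^2$ for $|y|\le1$, and at least $y^2/(2+|y|)$ for all real $y$. A $4m$-balanced selection therefore has $D(S)\le4e^{Cs}\theta^2\eta^2=\delta$. A set that is not a $3m$-balanced selection has

$$D(S)\ge\frac{e^{-Cs}\,\Gamma^2\theta^2\eta^2}{3CP}\ge8e^{Cs}\theta^2\eta^2=2\delta.\qquad\square$$

#### 3.4.2 Capacity and profits

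It remains to make the objective equal to a constant minus $D(S)$, up to a small error.

*Proof of Proposition 3* Let $b=\sum_w\mu(r\rho w/s)$, so that $\sum_wg(\tau,w/s)=Y-be^\tau\le0$. Define

$$\varphi(x)=\int_J\exp\big(e^\tau(b-x)\big)\,d\tau,\qquad \ell_i=-\int_Je^{Y(\tau)}g(\tau,u_i)\,d\tau .$$

The function $\varphi$ is positive, decreasing and convex. By independence, $\mathbb E\varphi(a(S))=\int_Je^{Y+y_S}d\tau$. Hence, for a number $c_1$ that does not depend on $S$,

$$\sum_{i\in S}\ell_i+\mathbb E\varphi(a(S))=D(S)+c_1. \tag{9}$$

**Capacity.** Put $R=0$ in settings (I) and (III), and $R=e^{-\min J}\ln(10/\delta)$ in setting (II). Let $K=-\varphi'(-R)$. This number is moderate because $b=O(s)$. Define $a_0\ge0$ by

$$\mathbb P(a_0>x)=-\varphi'(x-R)/K,\qquad x\ge0 .$$

This is a mixture of exponential distributions with rates $e^\tau$, $\tau\in J$. Integrating its distribution function gives

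$$K\,\mathbb E(x+R-a_0)^+=K(x+R)+\varphi(x)-\varphi(-R)\qquad\text{for }x\ge-R. \tag{10}$$

For $x<-R$, the left-hand side is zero and the right-hand side lies in $[0,\varphi(x)]$. The event $a(S)<-R$ can occur only in setting (II). There $b=0$, and (2) gives

$$\mathbb E\big[\varphi(a(S))\,\mathbf 1_{a(S)<-R}\big]\le\int_J\exp(-Re^\tau)\,\mathbb E\exp\big(-2e^\tau a(S)\big)\,d\tau\le\delta/10. \tag{11}$$

**Profits.** Set $p_i=K\,\mathbb Ea_i-\ell_i$. Jensen's inequality gives $-g(\tau,u_i)\le e^\tau\mathbb Ea_i$. Moreover, $Y\le be^\tau$ gives $\int_Je^Ye^\tau d\tau\le-\varphi'(0)\le K$. Hence $p_i\ge0$.

In setting (II), add an item with constant weight $R$ and profit $KR$. Taking it never decreases the objective. For a set $S$ of pairs, let $\bar S$ be $S$ together with this item, if there is one. By (9), (10) and (11), there is a number $c_2$ such that, for every $S$,

$$c_2-D(S)\le Z(\bar S)\le c_2-D(S)+\delta/10. \tag{12}$$

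Suppose that a $4m$-balanced selection exists. By Lemma 5 and (12), the optimum is at least $c_2-\delta$. If a solution is within $\delta/2$ of the optimum, its set $S$ of pairs then satisfies

$$D(S)\le\delta+\delta/2+\delta/10<2\delta .$$

By Lemma 5, $S$ is a $3m$-balanced selection.

In setting (III) we have $\mathbb Ea_i=\mu(z_i)$, and (5) gives $p_i=\kappa'\,\mathbb Ea_i$, where

$$\kappa'=K-\int_Je^Ye^\tau\,d\tau+\frac1\kappa\int_Je^Y\,d\tau .$$

This factor is moderate. It is at least $1/\kappa$, because $Y\ge0$. Dividing the profits and $K$ by $\kappa'$ gives $p_i=\mathbb Ea_i$, and divides the objective and the required accuracy by $\kappa'$.

**Rounding.** Let $\Lambda$ be an integer. Replace $a_0$ by its $\Lambda$ quantiles of orders $0,1/\Lambda,\dots,1-1/\Lambda$, taken as equally likely scenarios. Since $\mathbb P(a_0>x)\le\exp(-xe^{\min J})$, this moves $a_0$ by $O(\log\Lambda/\Lambda)$ in expectation.

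Move the scenarios, profits, locations, scales and $K$ by $O(1/\Lambda)$ to non-negative multiples of $1/\Lambda$, keeping the profits and $K$ positive. Zero locations are left unchanged. In setting (III), round the scales down and the locations up, and keep each profit equal to its location. These changes affect every objective value by at most a moderate multiple of $\log\Lambda/\Lambda$.

Now multiply all data except $K$ by $\Lambda$, which multiplies the objective by $\Lambda$. For a suitable moderate $\Lambda$, any set within 1 of the optimum of this instance is within $\delta/2$ of the optimum of the real instance in (12).

**Running time.** The data are needed only to inverse moderate accuracy. They are obtained from $\mathbb E\xi$ and from values of $H$, through elementary functions and integrals over $J$ of functions with moderate Lipschitz constants. It is thus enough to compute $L(t)$ within $1/k$ in time $k^{O(1)}$, for $\ln t$ within $r$ of $J$.

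To do so, replace $e^{-tx}$ by $e^{-t\max(x,-c\ln k)}$, with $c$ a large constant. Under (A) this does not change the expectation. In setting (II) it changes the expectation by at most $k^{-ct}L(2t)\le1/(2k)$. The new function has Lipschitz constant $k^{O(1)}$, so the computability of $\xi$ applies. □

*Proof of Theorem 1* One direction is Proposition 1. For the other, let $\xi$ be neither Gaussian nor constant, and suppose that SKP($\xi$) is solved in time $O(N^A)$, with $A\ge1$.

Fix $m$. By Lemma 4, we may take $\gamma$ to be a positive constant depending on $m$ and $\xi$. Given a sparse formula, apply Propositions 2 and 3, run the algorithm, and check whether the returned pairs form a $3m$-balanced selection. This happens if and only if the formula is satisfiable.

The total time is at most $C_m2^{C'A\nu/m}$, where $C_m$ does not depend on $\nu$ and $C'$ depends only on $\xi$. For large $m$, this contradicts ETH. Parts 1 and 2 follow by using settings (I) and (III).

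Finally, $0\le\max Z\le N$. A fully polynomial approximation scheme, run with relative error $1/N$, would therefore be a pseudo-polynomial algorithm. □

In setting (I), the capacity before rounding and scaling is always the same: it is exponential with a rate drawn uniformly from $[1,e]$. The formula is encoded entirely in the set of available items.

## 4 Quasi-polynomial cases

Theorem 1 does not say how far the other distributions are from being pseudo-polynomial. For the most common ones we can answer precisely.

**Theorem 2** *Let $\xi$ be computable and satisfy (B).*

1. *If $\xi$ has a density, SKP($\xi$) can be solved in time $N^{O(\log N)}$.*
2. *Suppose that $L'/L$ extends to a meromorphic function on $\mathbb C$ with a simple pole. Under ETH, there is $c>0$ such that SKP($\xi$) cannot be solved in time $O(N^{c\log N})$.*

*Both parts apply if $\xi$ is bounded with a density, or is gamma distributed. The second applies whenever $\xi$ is bounded and not constant.*

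We check the last two sentences first. For a gamma distribution, $L(t)=(1+\sigma t)^{-\alpha}$, so $L'/L$ is rational with a simple pole. For bounded $\xi$, the function $L$ is entire of order at most one. If it had no zero, Hadamard's factorization theorem would make $\ln L$ linear and $\xi$ constant. Any zero of $L$ is a simple pole of $L'/L$.

### 4.1 The algorithm

We enumerate the items of largest scale and match the moments of the others. Both ideas are known. De [6] uses them for the chance-constrained knapsack problem, and moment matching for sums of indicators is developed by Daskalakis and Papadimitriou [5].

*Proof of part 1* Let $\chi$ be the characteristic function of $\xi$. By (B), there are $c,C>0$ such that $\ln\chi(t)=\sum_{j\ge1}d_jt^j$ for $|t|\le c$, with $|d_j|\le C(2c)^{-j}$. Since $\xi$ has a density, $\omega=\sup_{|t|\ge c}|\chi(t)|$ is less than 1. Let $k=\lceil A\log N\rceil$ for a large constant $A$, and order the items so that $\sigma_1\ge\dots\ge\sigma_n$.

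Every set of fewer than $k$ items is a candidate. For each set $I$ of exactly $k$ items, let $\sigma$ be the scale of its last item. Give each later item $i$ the signature

$$\Big(\mu_i,\ \sigma_i,\ \big\lfloor2^k(\sigma_i/\sigma)\big\rfloor,\ \dots,\ \big\lfloor2^k(\sigma_i/\sigma)^k\big\rfloor\Big),$$

with $0/0=0$. Sums of signatures take at most $(N+1)^2(n2^k+1)^k=N^{O(\log N)}$ values. For each attainable value, find a most profitable set of later items by dynamic programming. Its union with $I$ is a candidate. Evaluate all $N^{O(\log N)}$ candidates by Lemma 1 and return the best.

Let $S^*$ be optimal. It suffices to find a candidate $S$ with $Z(S)\ge Z(S^*)-1/2$, and we may assume that $|S^*|\ge k$. Let $I$ consist of the first $k$ items of $S^*$, and let $S$ be the candidate with this $I$ and the same sum of signatures. Then $S$ has at least the profit of $S^*$, and the same expected weight. If $\sigma=0$, the two total weights have the same distribution and we are done.

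Otherwise, compare the characteristic functions of $a(S)$ and $a(S^*)$. For $|t|>c/\sigma$, the items of $I$ make both at most $\omega^k$ in modulus. For $|t|\le c/\sigma$, the logarithms of the factors coming from the later items differ by at most

$$\sum_{j=1}^{k}C2^{-j}\,n2^{-k}+\sum_{j>k}C2^{-j}\,n\le2Cn2^{-k}.$$

These logarithms have non-positive real parts. So the characteristic functions of $X=a(S)-a_0$ and $X^*=a(S^*)-a_0$ differ everywhere by at most $\Delta=2\omega^k+2Cn2^{-k}$.

Both variables have second moment $O(N^2)$. We use the identity

$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(tX)}{t^2}\,dt$$

and split the integral at $t=\sqrt\Delta/N$. This gives $\big|\mathbb E|X|-\mathbb E|X^*|\big|=O(N\sqrt\Delta)$. Since $x^+=(x+|x|)/2$ and $K\le N$, the two penalties differ by $O(N^2\sqrt\Delta)$. This is at most $1/2$ when $A$ is large. □

### 4.2 The lower bound

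Shifting $\xi$ changes $L'/L$ by a constant, so we may work in setting (II). The only new ingredient is a quantitative form of Lemma 4.

**Lemma 6** *Under the assumption of part 2, $\gamma_k\ge2^{-O(k)}$ for $k\ge1$.*

*Proof* The pole of $L'/L$ is not at 0. Hence $H'(\tau)=e^\tau(L'/L)(e^\tau)$ is meromorphic on $\mathbb C$ and has a simple pole $\tau_1$, with residue $\zeta\ne0$. Let $E$ be a circle of radius at most 1 around $\tau_1$, whose closed disc avoids $J$ and the other poles. Let $\Omega$ be a bounded connected open set that contains $J\cup E$ and whose closure contains no pole.

Let $G=ce^\tau+\sum_{j\le k}c_jH^{(j)}/j!$ be as in (3). We may assume that $\|G\|\le1$. Cauchy's estimates then give $|c|\le2^{O(k)}$, and also $|G'|,|G''|\le2^{O(k)}$ on $\Omega$. In the Laurent series of $G'$ at $\tau_1$, the coefficient of $(\tau-\tau_1)^{-j-1}$ is $(-1)^j\zeta c_j$. As $\max|c_j|=1$, it follows that $\max_E|G'|\ge|\zeta|$.

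By the two-constants theorem [18, Section 4.3], there is $\epsilon\in(0,1)$, depending only on $\Omega$, $J$ and $E$, such that every bounded holomorphic function $F$ on $\Omega$ satisfies

$$\max_E|F|\le\big(\max_J|F|\big)^{\epsilon}\big(\sup_\Omega|F|\big)^{1-\epsilon}.$$

Taking $F=G'$ gives $\max_J|G'|\ge2^{-O(k)}$. By the bound on $G''$, we have $|G'|\ge2^{-O(k)}$ on a subinterval of $J$ of length at least $2^{-O(k)}$. Since $G$ is real on $J$, this implies $\|G\|\ge2^{-O(k)}$. □

*Proof of part 2* Given a sparse formula with $\nu$ variables, take $m=4\lceil\sqrt\nu\,\rceil$. Then $U=2^{O(\sqrt\nu)}$, and Lemma 6 allows $1/\gamma=2^{O(\sqrt\nu)}$. Propositions 2 and 3 produce, in time $2^{O(\sqrt\nu\log\nu)}$, an instance with $N=2^{O(\sqrt\nu)}$ whose solution decides the formula. An algorithm with running time $O(N^{c\log N})$ would thus decide satisfiability in time $2^{O(c\nu)+o(\nu)}$. For small $c$, this contradicts ETH. □

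## 5 Conclusion

Under ETH, the constant and Gaussian weights studied in [8] are the only computable admissible location-scale families for which the knapsack problem with simple penalties and random capacity is pseudo-polynomial. Uniform and exponential weights occupy an intermediate place: with unary data and an additive tolerance, they require and admit quasi-polynomial time. The hard instances have relative gaps that are inverse polynomial in $N$, so our results are consistent with the good performance of normal approximations at fixed accuracy [19].

Three questions remain. First, our reduction needs a random capacity, and we do not know the classification when the capacity is constant, even for exponential weights. Second, our subset sum instances do not have variances proportional to their means. Third, some distributions satisfy neither (A) nor (B). These include the stable distributions of index between 1 and 2, for which the total weight is again described by finitely many sums, so a classification of all distributions would have to treat them separately.
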